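# Optimal $\ell_p$ Sketches of High-Order Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor sketches compress a tensor with $q$ modes of dimension $d$ in such a way that a product $u_1\otimes\dots\otimes u_q$ can be processed one factor at a time. For the Euclidean norm, a size linear in $q$ suffices. For the $\ell_1$ norm, which underlies total variation distance and robust regression, the best known size is $2^{O(q^2)}(q\log d/\varepsilon)^{O(q)}$, and it has been open whether polynomial dependence on $q$ is possible. We show that it is not, and we determine the optimal size up to a constant in the exponent. For every fixed $0<p<2$, the smallest tree-structured $\ell_p$ sketch with constant distortion has size $(2\log d/q)^{\Theta(q)}$ if $q\le\log d$, and $2^{\Theta(\sqrt{q\log d})}$ if $q\ge\log d$. Our construction reaches accuracy $1\pm\varepsilon$ at a cost polynomial in $1/\varepsilon$. Our lower bounds allow arbitrary decoders, and for $q\le\log d$ they need no tree structure.

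## 1 Introduction

Linear sketching replaces a long vector by a few random measurements from which its norm can be estimated. In machine learning the vector is often a sum of tensor products that is too large to write down. Examples are polynomial kernel features (Pham and Pagh, 2013; Avron et al., 2014), Kronecker product regression (Diao et al., 2019), and the difference between a joint distribution and the product of its marginals (Indyk and McGregor, 2008). Tensor sketches handle such inputs by compressing each factor and then combining the compressed factors.

The Euclidean case is well understood. TensorSketch has size $O(3^q/\varepsilon^2)$ (Avron et al., 2014). Ahle et al. (2020) reduced this to $O(q/\varepsilon^2)$ by compressing again after each multiplication along a binary tree.

Unstructured sketches of constant size exist for every $0<p\le2$ (Indyk, 2006), so one might expect the same of tensor sketches. Progress for $p=1$ has been slow, however. Indyk and McGregor (2008) obtained distortion $O(\log d)$ for two modes. Braverman and Ostrovsky (2010) reached accuracy $1\pm\varepsilon$ at a cost doubly exponential in $q$, and Braverman et al. (2015) improved the case $q=2$. The best general construction is that of Li et al. (2021). Swartworth and Woodruff (2024) give fast $\ell_1$ embeddings for two and three modes. To our knowledge, no lower bound has ruled out an $\ell_1$ counterpart of the sketch of Ahle et al. (2020). Table 1 compares these results with ours.

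**Table 1.** Tensor sketches with constant success probability. Here $\Phi=q\log(2\log d/q)$ for $q\le\log d$, and $\Phi=\sqrt{q\log d}$ otherwise.

| Result | Norm | Accuracy | Size |
|---|---|---|---|
| Avron et al. (2014) | $p=2$ | $1\pm\varepsilon$ | $O(3^q/\varepsilon^2)$ |
| Ahle et al. (2020) | $p=2$ | $1\pm\varepsilon$ | $O(q/\varepsilon^2)$ |
| Indyk and McGregor (2008), $q=2$ | $p=1$ | $O(\log d)$ | $O(1)$ |
| Braverman and Ostrovsky (2010) | $p=1$ | $1\pm\varepsilon$ | $(\log d/\varepsilon)^{q^{O(q)}}$ |
| Li et al. (2021) | $p=1$ | $1\pm\varepsilon$ | $2^{O(q^2)}(q\log d/\varepsilon)^{O(q)}$ |
| **Theorem 4.1** | $0<p\le2$ | $1\pm\varepsilon$ | $2^{O(\Phi)}\varepsilon^{-O(1)}$ |
| **Theorem 5.2** (lower bound) | $0<p<2$ | factor $D$ | $2^{\Omega_p(\Phi)}/(2D)$ |

Our **contributions** are the following.

1. We construct a $(1\pm\varepsilon)$-accurate $\ell_p$ tensor sketch of size $2^{O(\Phi)}\varepsilon^{-O(1)}$. It removes the factors $2^{O(q^2)}$ and $q^{O(q)}$ from the previous bound and makes the exponent of $1/\varepsilon$ independent of $q$. For fixed $d$ and $\varepsilon$, its size and its running time on a product tensor are $2^{O(\sqrt q)}$.
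2. We prove that every sketch computable from short linear summaries of the factors has exponentially many rows or exponentially large distortion. The way the summaries are combined and the decoder are both unrestricted.
3. We prove that our construction is optimal among tree-structured sketches for all $q$ and $d$, up to a constant in the exponent.

Section 2 defines the model and Section 3 places earlier sketches in it. Section 4 contains the construction and Section 5 the lower bounds. The appendix gives all proofs.

## 2 Notations

Let $[n]=\{1,\dots,n\}$. Logarithms are in base 2, and $q,d\ge2$ throughout. The positive constants $c_p,C_p$ depend only on $p$ and may change between statements. For a real array $X$, let $\|X\|_p^p$ be the sum of the $p$-th powers of the absolute values of its entries. We write $\mathrm{nnz}(u)$ for the number of nonzero entries of $u$, and $\mathrm{TV}$ for total variation distance.

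An **$\ell_p$ sketch** with $k$ rows and **distortion** $D\ge1$ is a random pair consisting of a matrix $S\in\mathbb R^{k\times[d]^q}$ and a measurable decoder $\rho:\mathbb R^k\to\mathbb R$. We require that for every fixed $X\in\mathbb R^{[d]^q}$,
$$\Pr\big(\|X\|_p^p\le\rho(SX)\le D\|X\|_p^p\big)\ge 2/3 .$$
After rescaling, a $(1\pm\varepsilon)$-estimate has distortion $(1+\varepsilon)/(1-\varepsilon)$. Structural assumptions on $S$ are meant to hold for every realization.

The column of $S$ indexed by $x\in[d]^q$ is $S_x$. For $B\subseteq[q]$ and $z\in[d]^B$, the **slice** $S^B_z$ is the submatrix formed by the columns with $x_B=z$. Let $\mathrm{rank}_B(S)$ be the dimension of the span of these slices. The **width** of $S$ is $\max_m\mathrm{rank}_{\{m\}}(S)$. The width is at most $K$ exactly when
$$S=\Psi\,(S^1\otimes\dots\otimes S^q)$$
for some matrices $S^m\in\mathbb R^{K\times d}$ and some matrix $\Psi$. In that case $K$ linear measurements of each factor determine the sketch of a product.

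A **tree sketch** is defined on a fixed rooted binary tree whose leaves are the $q$ modes. Each leaf $v$ carries a linear map $\mathbb R^d\to\mathbb R^{s_v}$. Each inner node $v$ with children $v',v''$ carries a linear map $\mathbb R^{s_{v'}}\otimes\mathbb R^{s_{v''}}\to\mathbb R^{s_v}$. The matrix $S$ is the composition of these maps, which may have any joint distribution. The **size** of the sketch is $s=\max_v s_v$. It bounds both the number of rows and the width.

Our bounds are expressed through
$$\Phi=\Phi(q,d)=\begin{cases}q\log\dfrac{2\log d}{q},& q\le\log d,\\[2mm] \sqrt{q\log d},& q\ge\log d.\end{cases}$$

Finally, for a vector $v$ and a finite list of vectors $V=(v_1,\dots,v_n)$, put
$$\mathrm{cost}(v\mid V)=\min\Big\{\|c\|_2^2:\ v=\sum_a c_av_a\Big\}.$$
The cost is $\infty$ if $v$ lies outside the span of $V$. The square root of the cost is a norm on that span.

## 3 Existing Tensor Sketches

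### 3.1 Euclidean Norm

The standard constructions are tree sketches:

- If each of the $k$ rows has rank one, the inner nodes multiply vectors of $\mathbb R^k$ entrywise.
- TensorSketch uses cyclic convolution at the inner nodes.
- Tensor-train projections with $k$ rows of rank $R$ (Rakhshan and Rabusseau, 2020) have size at most $kR^2$.
- Ahle et al. (2020) place an independent norm-preserving map at each node.

In the last construction each node preserves the squared norm in expectation and adds little variance. The errors therefore add up across the nodes.

### 3.2 The $\ell_1$ Norm

Li et al. (2021) use a Kronecker product $S^1\otimes\dots\otimes S^q$ with a nonlinear decoder that is applied recursively. This is a tree sketch whose size equals its number of rows. Each mode multiplies the size by a factor depending on $q$, $\log d$ and $1/\varepsilon$.

The closest earlier lower bound is their Theorem 1.5. If a matrix $S$ with $K$ rows is to preserve the entrywise $\ell_1$ norm of $d\times d$ matrices $A$, then $\|SA\|_1$ has distortion $\Omega(\log d/\log K)$. That bound concerns one particular decoder, and their own algorithm circumvents it by decoding nonlinearly. It leaves open whether a tree sketch with a better decoder can have polynomial size.

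## 4 Proposed Sketch

We write the norm, up to a small error, as a signed sum of a few norms of compressed vectors. Since this expression is linear in the norms, it can be applied again to each term. The construction combines subsampling at geometric rates (Indyk and Woodruff, 2005) with a telescoping sum of coupled differences, as in multilevel Monte Carlo (Giles, 2008).

Let $R\ge2$ be a power of two, let $L\ge1$, and let $n\le R^L$. We draw two independent objects.

- A map $h$ from $[n]$ to words of length $L+1$ over $\{0,\dots,R-1\}$. It is a uniformly random affine map over $\mathbb F_2$ applied to binary encodings. Its values are uniform and pairwise independent, and its law is invariant under adding a constant word.
- Four-wise independent uniform signs $\xi_1,\dots,\xi_n$.

For a matrix $X$ with rows $X_1,\dots,X_n$ and a word $\omega$, let $y_\omega$ be the sum of $\xi_iX_i$ over those $i$ for which $h(i)$ begins with $\omega$. Writing $0^j$ for the word of $j$ zeros, define
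$$Z=\sum_{j=0}^{L}R^j\sum_{c=0}^{R-1}\|y_{0^jc}\|_p^p-\sum_{j=1}^{L}R^j\|y_{0^j}\|_p^p .\tag{1}$$
The two sums over $j$ have $G=2L+1$ terms in total. Take $R$ independent copies of $(h,\xi)$. For each of the $G$ terms, stack the vectors $y_\omega$ that it involves over all copies, multiply them by $R^{(j-1)/p}$, and pad with zeros to $R^2$ rows. This gives matrices $A_1,\dots,A_G\in\mathbb R^{R^2\times n}$ and fixed signs $\chi_a$ such that $\sum_a\chi_a\|A_aX\|_p^p$ is the average of the $R$ copies of $Z$.

**Lemma 4.1 (One compression step).** Let $0<p\le2$. For every matrix $X$ with $n$ rows and every $a\in[G]$,
$$\mathbb E\|A_aX\|_p^p\le\|X\|_p^p,\qquad \mathbb E\Big|\sum_{a=1}^G\chi_a\|A_aX\|_p^p-\|X\|_p^p\Big|\le\frac{6G}{\sqrt R}\|X\|_p^p .$$

To sketch a tensor $X$, split the modes into $g$ consecutive groups of at most $b$ modes, where $R^2d^b\le R^L$. Draw independent matrices $A^{(i)}_1,\dots,A^{(i)}_G$ for each group $i$, and set $Y^{\emptyset}=X$. At step $i$, view $Y^{a_1\dots a_{i-1}}$ as a matrix. Its rows are indexed by the output index of the previous step together with the modes of group $i$, and its columns by the later modes. Set
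$$Y^{a_1\dots a_i}=A^{(i)}_{a_i}\,Y^{a_1\dots a_{i-1}} .$$
The sketch consists of the $G^g$ vectors $Y^{a_1\dots a_g}\in\mathbb R^{R^2}$. The decoder returns
$$\widehat Z=\sum_{a_1,\dots,a_g}\chi_{a_1}\cdots\chi_{a_g}\,\|Y^{a_1\dots a_g}\|_p^p .\tag{2}$$

**Theorem 4.1 (Upper bound).** There is an absolute constant $C$ such that the following holds for all $0<p\le2$ and $0<\varepsilon<1$. For suitable $b,L,R$, the construction is a tree sketch of size at most $(2^\Phi/\varepsilon)^C$, and for every $X$,
$$\Pr\Big(\big|\widehat Z-\|X\|_p^p\big|\le\varepsilon\|X\|_p^p\Big)\ge2/3 .$$
The sketch is specified by at most $(2^\Phi/\varepsilon)^C$ random bits. It can be applied to $u_1\otimes\dots\otimes u_q$ with at most $(2^\Phi/\varepsilon)^C\,\big(1+\sum_m\mathrm{nnz}(u_m)\big)$ arithmetic operations.

**Remark 1.**

- **Dependence on the accuracy.** Each step multiplies the number of blocks by $G$, which does not depend on $\varepsilon$. The accuracy affects only the block length $R^2$, which stays the same from step to step.
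- **The square root.** With $G$ constant, one step absorbs about $\log R$ of the $q\log d$ bits of an index. Lemma 4.1 needs $\log R$ to be at least of the order of the number of steps. The two requirements balance at $\log R\asymp\sqrt{q\log d}$.

## 5 Lower Bounds

Our hard instance hides a random box $Q_1\times\dots\times Q_q$ of small Gaussian entries behind scattered larger entries. The box carries most of the $\ell_p$ norm. A sketch can detect it only through columns that are not cheap combinations of the columns at the scattered entries. We show that each such column is useful for only a narrow range of side lengths. Boxes of a given volume come in about $(\log d)^{q-1}$ shapes, and a sketch with few rows cannot serve them all.

The next lemma links a column to a shape. Its proof expands each factor over uniformly sampled landmarks, as in the Nyström method (Williams and Seeger, 2001), and multiplies the expansions. Kalinke and Szabó (2023) use this factorwise technique to approximate mean embeddings of product measures.

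**Lemma 5.1 (Landmarks on tensor products).** Let $S$ be a fixed matrix, let $B_1,\dots,B_r$ partition $[q]$, and let $K_i=\mathrm{rank}_{B_i}(S)$. There are functions $\nu_i:[d]^{B_i}\to\{0,1,2,\dots\}$, depending only on $S$ and the partition, with the following properties.

(a) For every integer $j\ge0$, the fraction of $z\in[d]^{B_i}$ with $\nu_i(z)>j$ is at most $4K_i2^{-j}$.

(b) Let $V$ be any finite list of vectors in $\mathbb R^k$, and let $\alpha$ be the average of $\min\{1,\mathrm{cost}(S_y\mid V)\}$ over $y\in[d]^q$. Every $x$ with $\mathrm{cost}(S_x\mid V)>1$ satisfies
$$\sum_{i=1}^r\nu_i(x_{B_i})\ge\log(1/\alpha)-r .$$

All our lower bounds follow from one inequality, in which $t_m$ is the logarithm of the $m$-th side length of the box. We write $t_B=\sum_{m\in B}t_m$.

**Proposition 5.1 (Detecting a box of random shape).** Let $0<p<2$ and $d=2^\ell$. Consider an $\ell_p$ sketch with at most $k$ rows and distortion $D$, and fix the law of a random vector $t\in\{0,\dots,\ell\}^q$. Some realization $S$ of the sketch has the following property.

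Let $B_1,\dots,B_r$ be any partition of $[q]$ with $r\ge2$. Suppose that $t_{B_1},\dots,t_{B_r}$ are independent, that each takes every value with probability at most $\beta$, and that $\prod_i\mathrm{rank}_{B_i}(S)\le K^r$. Then
$$kD\log^2(2kD)\ \ge\ \frac{c_p}{q\ell\beta}\left(\frac{c_p}{\beta\,\big[\log(2Kr)+r^{-1}\log(2kD)\big]}\right)^{r-1}.\tag{3}$$

Taking the single modes as blocks gives a trade-off that assumes nothing about how the summaries of the factors are combined.

**Theorem 5.1 (Rows, width and distortion).** Let $0<p<2$. Every $\ell_p$ sketch with at most $k$ rows, width at most $K$ and distortion $D$ satisfies
$$kD\log^2(2kD)\ \ge\ \left(\frac{c_p\log d}{\log(2Kq)+q^{-1}\log(2kD)}\right)^{q-1}.$$

In a tree sketch, suitable larger blocks of modes also have small rank. This yields bounds that keep growing when $q$ exceeds $\log d$.

**Theorem 5.2 (Size lower bounds).** Let $0<p<2$, and consider an $\ell_p$ sketch with distortion $D$.

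(i) If it has at most $s$ rows and width at most $s$, then $\log(2sD)\ge c_p\min\{\Phi,\log d\}$.

(ii) If it is a tree sketch of size at most $s$, then $\log(2sD)\ge c_p\Phi$.

(iii) If it is a tree sketch of size at most $s$ whose tree is itself random, and $q\ge\log d$, then $\log(2sD)\ge c_p(q\log^2d)^{1/3}$.

**Remark 2.**

- **Tightness.** By Theorem 4.1 and part (ii), the optimal size of a tree sketch with constant distortion is $2^{\Theta_p(\Phi)}$. Part (i) is tight in the same sense, because the stable sketch of Indyk (2006) has $O_p(1)$ rows and width at most $d$.
- **The Euclidean norm is the only exception.** For $p>2$, even unstructured sketches with constant distortion need $\Omega(d^{q(1-2/p)})$ rows (Andoni et al., 2013). Hence $p=2$ is the only $p\in(0,\infty)$ for which tree sketches with constant distortion can have size polynomial in $q$ and $d$.
- **Two modes.** For $q=2$ and constant $k$ and $K$, Theorem 5.1 gives $D=\Omega(\log d/(\log\log d)^3)$. The distortion of Indyk and McGregor (2008) is therefore nearly optimal at that size.
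- **Dependence tensors.** Given $X$, define $X'((x_m,e_m)_m)=X(x)\prod_m e_m$ over the alphabet $[d]\times\{\pm1\}$. Its one-dimensional marginals vanish, so it is a multiple of $P-P_1\otimes\dots\otimes P_q$ for a distribution $P$ close to uniform. The map $X\mapsto X'$ acts mode by mode and multiplies $\|X\|_p^p$ by $2^q$. The lower bounds thus persist, with the alphabet size halved, if correctness is required only on multiples of such differences.
- **Scope.** These are bounds for structured linear sketches, not for arbitrary streaming algorithms. We do not determine the constants in the exponents. For random trees and $q\gg\log d$, part (iii) excludes polynomial size but does not match Theorem 4.1.

## A Appendix

### A.1 External Theorems and Lemmas

We use two known facts and include their short proofs. The first is the leave-one-out argument for leverage scores; see Cohen et al. (2015).

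**Lemma A.1 (Uniform landmarks).** Let $v_0,\dots,v_n$ be i.i.d. vectors in a real space of dimension at most $K$. Then
$$\mathbb E\min\{1,\mathrm{cost}(v_0\mid v_1,\dots,v_n)\}\le\frac{2K}{n+1}.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the row space of $V=[v_0,\dots,v_n]$, and let $\pi=\Pi_{00}$. Since $\mathrm{tr}\,\Pi\le K$, exchangeability gives $\mathbb E\pi\le K/(n+1)$. From $V=V\Pi$ we get $(1-\pi)v_0=\sum_{a\ge1}\Pi_{a0}v_a$, where $\sum_{a\ge1}\Pi_{a0}^2=\pi-\pi^2$. If $\pi\le1/2$, the cost is therefore at most $\pi/(1-\pi)\le2\pi$. If $\pi>1/2$, then $1\le2\pi$. ∎

**Lemma A.2 (Gaussian perturbation).** Let $V=(v_a)$ and $(w_b)$ be finite lists of vectors, and let all $g_a,g'_b$ be independent standard Gaussians. Then
$$\mathrm{TV}\Big(\sum_a g_av_a,\ \sum_a g_av_a+\sum_b g'_bw_b\Big)\le\sum_b\min\{1,\mathrm{cost}(w_b\mid V)\}.$$

*Proof.* We may assume that every cost is below 1, and work in the span of $V$. There $\Sigma=\sum_a v_av_a^\top$ is invertible and $\mathrm{cost}(w\mid V)=w^\top\Sigma^{-1}w$. Let $\mu_i\ge0$ be the eigenvalues of $\Sigma^{-1/2}(\sum_b w_bw_b^\top)\Sigma^{-1/2}$. Their sum $\mu$ is the right-hand side. The Kullback–Leibler divergence of the second law from the first is $\frac12\sum_i(\mu_i-\ln(1+\mu_i))\le\mu^2/4$. Pinsker's inequality gives the claim. ∎

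### A.2 Proofs

#### A.2.1 Proof of Lemma 4.1

Normalize so that $\|X\|_p^p=1$, and put $w_i=\|X_i\|_p^p$.

**Signed sums.** Fix $I\subseteq[n]$ and let $v=\sum_{i\in I}\xi_iX_i$. Each coordinate satisfies $\mathbb Ev_c^2=\sum_{i\in I}X_{ic}^2$ and $\mathbb Ev_c^4\le3(\sum_{i\in I}X_{ic}^2)^2$. Since $p\le2$, we also have $(\sum_iX_{ic}^2)^{p/2}\le\sum_i|X_{ic}|^p$. Jensen's inequality in each coordinate, followed for the second bound by Minkowski's inequality over the coordinates, gives
$$\mathbb E\|v\|_p^p\le\sum_{i\in I}w_i,\qquad\big(\mathbb E\|v\|_p^{2p}\big)^{1/2}\le\sqrt3\sum_{i\in I}w_i .\tag{4}$$

**Mean.** Let $f_j=\mathbb E\sum_{|\omega|=j}\|y_\omega\|_p^p$. By (4), $f_j\le1$. By the shift invariance of $h$, we have $\mathbb E\|y_\omega\|_p^p=R^{-j}f_j$ for every word of length $j$. Each $\mathbb E\|A_aX\|_p^p$ is thus one of the $f_j$, which proves the first claim. Moreover,
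$$\mathbb EZ=\sum_{j=0}^Lf_{j+1}-\sum_{j=1}^Lf_j=f_{L+1}.$$
A given index shares its full hash value with another index with probability at most $n/R^{L+1}\le1/R$. Counting only the indices that do not, we get $f_{L+1}\ge1-1/R$.

**Fluctuation.** Let $I_\omega$ be the set of indices whose hash value begins with $\omega$, and define
$$\delta_\omega=\sum_{i\in I_\omega}w_i-\|y_\omega\|_p^p,\qquad \Gamma_\omega=\sum_{\substack{i,i'\in I_\omega\\ i\ne i'}}w_iw_{i'} .$$
Condition on $h$. If $I_\omega$ is empty, then $\delta_\omega=0$. Otherwise choose $i^*\in I_\omega$ with the largest weight. Write $y_\omega=u+v$ with $u=\xi_{i^*}X_{i^*}$, and let $\bar w=\sum_{i\in I_\omega\setminus\{i^*\}}w_i$. By maximality of $w_{i^*}$, both $w_{i^*}\bar w$ and $\bar w^2$ are at most $\Gamma_\omega$.

For real $x,y$, subadditivity of $z\mapsto z^{p/2}$ gives
$$\big||x+y|^p-|x|^p\big|\le|2xy+y^2|^{p/2}\le2|x|^{p/2}|y|^{p/2}+|y|^p .$$
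Summing over the coordinates and applying the Cauchy–Schwarz inequality, we obtain
$$|\delta_\omega|\le2\sqrt{w_{i^*}\|v\|_p^p}+\|v\|_p^p+\bar w .$$
By (4), the conditional $L^2$ norm of $\delta_\omega$ is at most $(2+\sqrt3+1)\sqrt{\Gamma_\omega}$. Pairwise independence gives $\mathbb E\Gamma_\omega\le R^{-2|\omega|}$, and hence $\|\delta_\omega\|_{L^2}\le5R^{-|\omega|}$.

The sets $I_{0^jc}$ partition $I_{0^j}$. The weight sums in (1) therefore cancel for all $j\ge1$, leaving
$$Z-1=-\sum_{j=0}^LR^j\sum_c\delta_{0^jc}+\sum_{j=1}^LR^j\delta_{0^j}.$$
Each of these $G$ terms has $L^2$ norm at most 5, so $Z$ has standard deviation at most $5G$. The average of $R$ independent copies deviates from 1 by at most $5G/\sqrt R+1/R\le6G/\sqrt R$ in expectation. ∎

#### A.2.2 Proof of Theorem 4.1

**Accuracy.** Let $Z_i$ be the sum (2) formed after step $i$, so that $Z_0=\|X\|_p^p$ and $Z_g=\widehat Z$. The first claim of Lemma 4.1 gives $\mathbb E\|Y^{a_1\dots a_i}\|_p^p\le\|X\|_p^p$ by induction. Apply the second claim, conditionally on the earlier steps, to each of the $G^{i-1}$ inputs of step $i$. This gives $\mathbb E|Z_i-Z_{i-1}|\le6G^iR^{-1/2}\|X\|_p^p$. Since $G\ge3$,
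$$\mathbb E\big|\widehat Z-\|X\|_p^p\big|\le9G^gR^{-1/2}\|X\|_p^p .$$
By Markov's inequality, it suffices to have
$$R\ge(27G^g/\varepsilon)^2\qquad\text{and}\qquad R^2d^b\le R^L .\tag{5}$$
Write $\ell=\log d$.

**Case $q\le\ell$.** Take $b=1$, $g=q$ and $L=2+\lceil\ell/q\rceil$, so that $G\le9\ell/q$. Let $R$ be the least power of two satisfying the first condition in (5). Then $R\ge2^q$, so $R^{L-2}\ge d$ and the second condition holds. Also $\log R=O(\Phi+\log(1/\varepsilon))$.

Use the tree that attaches the modes one after another. The first leaf applies step 1. For $i\ge2$, leaf $i$ maps $u\in\mathbb R^d$ to the $G$ matrices $A^{(i)}_a(I_{R^2}\otimes u)$, which have $GR^4$ entries in total. Its parent multiplies these matrices with the $G^{i-1}$ current vectors. This operation is bilinear and has $G^iR^2$ outputs. The size is thus at most $R^5$.

**Case $q>\ell$.** Take $b=\lceil\sqrt{q/\ell}\,\rceil$, $g=\lceil q/b\rceil\le\lceil\Phi\rceil$, $L=3$ and $G=7$. Let $R$ be the least power of two that is at least $(27\cdot7^{\lceil\Phi\rceil}/\varepsilon)^2$. Since $b\ell\le2\Phi$, we have $d^b\le4^\Phi\le R$, so (5) holds. Again $\log R=O(\Phi+\log(1/\varepsilon))$.

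Use the same tree, now with identity maps at the leaves. Inside a group the inner nodes keep the full tensor product, and the last node of the group applies the compression step. The size is at most $G^gR^2d^b\le R^4$.

**Resources.** In both cases $q,L\le R$, and there are $gR$ pairs $(h,\xi)$. Each is stored in $R^{O(1)}$ bits and evaluated in $R^{O(1)}$ operations. Leaf $m$ therefore costs $R^{O(1)}(1+\mathrm{nnz}(u_m))$ operations, and each inner node costs $R^{O(1)}$. ∎

#### A.2.3 Proof of Lemma 5.1

Say that landmarks $z_1,\dots,z_n\in[d]^{B_i}$ *cover* $z$ if $\mathrm{cost}(S_z^{B_i}\mid S^{B_i}_{z_1},\dots,S^{B_i}_{z_n})\le1$. Let $\nu_i(z)$ be the least integer $j\ge0$ such that $2^j$ independent uniform landmarks cover $z$ with probability at least $1/2$. It is finite, because a large enough sample is likely to contain $z$ itself.

(a) By Lemma A.1, a uniform $z$ fails to be covered by $2^j$ landmarks with probability at most $2K_i2^{-j}$. Each $z$ with $\nu_i(z)>j$ fails with probability greater than $1/2$. The bound follows.

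(b) For each $i$, independently draw $2^{\nu_i(x_{B_i})}$ uniform landmarks $z_{i,a}$. With probability at least $2^{-r}$ they cover $x_{B_i}$ for every $i$. On this event,
$$S^{B_i}_{x_{B_i}}=\sum_ac_{i,a}S^{B_i}_{z_{i,a}}\qquad\text{with}\qquad\sum_ac_{i,a}^2\le1 .$$
An identity between slices holds for every setting of the other blocks. We can therefore apply these identities one block at a time, which gives
$$S_x=\sum_{a_1,\dots,a_r}c_{1,a_1}\cdots c_{r,a_r}\,S_{(z_{1,a_1},\dots,z_{r,a_r})} .$$
The squared coefficients sum to at most 1. Let $y$ range over the grid points $(z_{1,a_1},\dots,z_{r,a_r})$, counted with multiplicity. The triangle and Cauchy–Schwarz inequalities give
$$1<\mathrm{cost}(S_x\mid V)\le\sum_y\mathrm{cost}(S_y\mid V).$$
Hence $\sum_y\min\{1,\mathrm{cost}(S_y\mid V)\}\ge1$ with probability at least $2^{-r}$. Unconditionally, each grid point is uniform on $[d]^q$, so this sum has expectation $\alpha\,2^{\sum_i\nu_i(x_{B_i})}$. That expectation is thus at least $2^{-r}$. ∎

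#### A.2.4 Proof of Proposition 5.1

Set $n_0=\lceil C_p\log(2kD)\rceil$ and $H=10^7D(n_0+1)$. Since $2/p>1$, we can choose $C_p$ so large that
$$2k\,2^{n_0}\,(H2^{-n_0})^{2/p}\le0.01\tag{6}$$
for all $k,D\ge1$.

**Step 1: the two inputs.** Draw $t$ and put $T=\sum_mt_m$. Given $t$, draw independent uniform subsets $Q_m\subseteq[d]$ of sizes $2^{t_m}$, and let $Q=Q_1\times\dots\times Q_q$. Then
$$\Pr(x\in Q\mid t)=2^Td^{-q}\qquad\text{for every }x.\tag{7}$$
Independently, for $0\le j\le q\ell$, let $J_j$ be a list of $2^j$ independent uniform points of $[d]^q$. For $j<0$, let $J_j$ be empty. Let $e_x$ be the standard basis tensors and $\sigma=(H2^{-T})^{1/p}$. With an independent standard Gaussian coefficient for each summand, define
$$X_0=\sum_{j=T-n_0}^{T}2^{-j/p}\sum_{y\in J_j}g_{j,y}\,e_y,\qquad X_1=X_0+\sigma\sum_{x\in Q}g'_x\,e_x .$$
All of this is independent of the sketch.

**Step 2: the sketch distinguishes them.** Jensen's inequality and subadditivity of $z\mapsto z^{p/2}$ give $\mathbb E\|X_0\|_p^p\le n_0+1$. Hence $\|X_0\|_p^p\le100(n_0+1)$ with probability at least $0.99$.

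Conditionally on $Q$ and $X_0$, each $x\in Q$ has $|X_1(x)|<\sigma/200$ with probability at most $1/200$. With probability at least $0.99$, this happens for at most half of $Q$. In that case
$$\|X_1\|_p^p\ge2^{T-1}\sigma^p/200^2=125D(n_0+1).$$

The decoder's output therefore exceeds $100D(n_0+1)$ with probability at most $1/3+0.01$ on $X_0$, and at least $2/3-0.01$ on $X_1$. By averaging, some realization $S$ satisfies
$$\mathrm{TV}(SX_0,SX_1)\ge0.31 .\tag{8}$$
Fix this $S$ and a partition as in the statement. By (8), $S\ne0$, so $K_i=\mathrm{rank}_{B_i}(S)\ge1$. Let $\nu_i$ be the functions of Lemma 5.1.

**Step 3: reduction to costs.** Put $\tau_j(x)=\mathrm{cost}(S_x\mid(S_y)_{y\in J_j})$, and let $\alpha_j$ be the average of $\min\{1,\tau_j(x)\}$ over $x$. Then
$$\mathbb E\alpha_j\le2k\,2^{-j}.\tag{9}$$
For $j\ge0$ this follows from Lemma A.1, and for $j<0$ it is trivial. Condition on $t$, $Q$ and the lists $J_j$. By Lemma A.2, the conditional total variation distance between $SX_0$ and $SX_1$ is at most $\sum_{x\in Q}\psi(x)$, where
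$$\psi(x)=\min\Big\{1,\ \min_{T-n_0\le j\le T}(H2^{j-T})^{2/p}\,\tau_j(x)\Big\}.$$
Call $x$ *cheap* if $\tau_{T-n_0}(x)\le1$, and *expensive* otherwise.

**Step 4: cheap points.** By (7), (9) and (6),
$$\mathbb E\sum_{x\in Q\text{ cheap}}\psi(x)\le(H2^{-n_0})^{2/p}\,\mathbb E\big[2^T\alpha_{T-n_0}\big]\le0.01 .\tag{10}$$

**Step 5: expensive points nearly determine the shape.** Put
$$a_i=\lceil\log(400K_ir)\rceil,\qquad W=\sum_{i=1}^ra_i+r+n_0+\lceil\log(200k)\rceil .$$
Say that $x$ *matches* $t$ if the integers
$$\eta_i=t_{B_i}+a_i-\nu_i(x_{B_i}),\qquad i\in[r],$$
are nonnegative and sum to at most $W$. For our fixed $S$, this relation depends only on $x$ and $t$.

Let $E_1$ be the event that $\nu_i(x_{B_i})\le t_{B_i}+a_i$ for all $i$ and all $x\in Q$. Given $t$, the projection of $Q$ to $[d]^{B_i}$ has $2^{t_{B_i}}$ points, and all points are equally likely to belong to it. Lemma 5.1(a) and a union bound give
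$$\Pr(E_1^c)\le\sum_i4K_i2^{-a_i}\le0.01 .$$
Let $E_2$ be the event that $\alpha_{T-n_0}\le200k\,2^{n_0-T}$. By (9) and Markov's inequality, $\Pr(E_2^c)\le0.01$.

On $E_1\cap E_2$, every expensive $x\in Q$ matches $t$. Indeed, $E_1$ gives $\eta_i\ge0$. Lemma 5.1(b) with $V=(S_y)_{y\in J_{T-n_0}}$, together with $E_2$, gives
$$\sum_i\nu_i(x_{B_i})\ge T-n_0-\log(200k)-r,$$
which implies $\sum_i\eta_i\le W$.

Next, fix $x$ and an integer $T_0$. On the event $T=T_0$, the sum $\sum_i\eta_i$ is determined. At most $\binom{W+r-1}{r-1}$ values of $(t_{B_i})_i$ with sum $T_0$ are therefore matched by $x$. Each has probability at most $\beta^r$, so
$$\Pr(T=T_0,\ x\text{ matches }t)\le\gamma:=\beta^r\binom{W+r-1}{r-1}.\tag{11}$$

**Step 6: contribution of the matching points.** Every expensive $x$ satisfies
$$\psi(x)\le\sum_{j=T-n_0}^{T}2H\,2^{j-T}\,\mathbf 1\{\tau_j(x)>1\}.\tag{12}$$
To see this, take the largest $j$ in the range with $\tau_j(x)>1$. If $j=T$, its summand is at least 1. Otherwise $\tau_{j+1}(x)\le1$, and $\psi(x)\le\min\{1,z^{2/p}\}\le z$ for $z=H2^{j+1-T}$.

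The lists $J_j$ are independent of $(t,Q)$. Using (12) and (7), and then (11) and (9), we obtain
$$\begin{aligned}
\mathbb E\sum_{\substack{x\in Q\text{ expensive}\\ x\text{ matches }t}}\psi(x)
&\le\sum_{T_0=0}^{q\ell}\ \sum_{j=T_0-n_0}^{T_0}2H2^j\,d^{-q}\sum_x\Pr(\tau_j(x)>1)\,\Pr(T=T_0,\ x\text{ matches }t)\\
&\le(q\ell+1)(n_0+1)\cdot4Hk\,\gamma .
\end{aligned}$$

**Step 7: conclusion.** By convexity, the distance in (8) is at most the expected conditional distance. Bound the latter by 1 outside $E_1\cap E_2$, and use Steps 4–6 on $E_1\cap E_2$. This gives
$$0.31\le0.02+0.01+4\cdot10^7\,(q\ell+1)(n_0+1)^2\,kD\,\gamma .$$
Since $\prod_iK_i\le K^r$, we have $W+r\le C_p\big(r\log(2Kr)+\log(2kD)\big)$. The inequality $\binom{N}{r-1}\le(eN/(r-1))^{r-1}$, with $r-1\ge r/2$, then gives
$$\gamma\le\beta\,\Big(C_p\,\beta\,\big[\log(2Kr)+r^{-1}\log(2kD)\big]\Big)^{r-1}.$$
Substituting this bound and $n_0+1\le C_p\log(2kD)$ yields (3). ∎

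#### A.2.5 Proof of Theorem 5.1

Restricting the inputs to a smaller alphabet preserves the distortion and does not increase the number of rows, the width or the size. We may thus assume that $d=2^\ell$ for an integer $\ell\ge1$. This changes $\log d$ and $\Phi$ by constant factors only.

Let $t_1,\dots,t_q$ be independent and uniform on $\{0,\dots,\ell\}$. Apply Proposition 5.1 with the single modes as blocks, $r=q$ and $\beta=1/\ell$. We may assume $c_p\le1$. The prefactor in (3) is then $c_p/q\ge(c_p/2)^{q-1}$, which can be absorbed into the base. ∎

#### A.2.6 A Lemma for Theorem 5.2

**Lemma A.3 (Cutting the tree).** Let $S$ be a realization of a tree sketch of size at most $s$, and let $1\le b\le q$ be an integer. There is a partition $B_1,\dots,B_r$ of $[q]$, depending only on the tree and $b$, such that $b\le|B_i|<3b$ for all $i$ and $\prod_i\mathrm{rank}_{B_i}(S)\le s^{2r}$.

*Proof.* Repeatedly choose a lowest non-root node of the root component that still has at least $b$ of the original leaves attached below it, and cut the edge above that node. Each detached component contains between $b$ and $2b-1$ leaves. When the process stops, the root component contains fewer than $2b$ leaves. If it contains fewer than $b$, restore one cut edge adjacent to it. Such an edge exists because $q\ge b$. Let the $B_i$ be the leaf sets of the resulting components.

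Regard the output of the root as one more boundary edge. The entries of $S$ depend on $x_{B_i}$ only through the tensor obtained by contracting component $i$, and they do so linearly. For each value of $x_{B_i}$, this tensor has one index of range at most $s$ per boundary edge. Hence $\mathrm{rank}_{B_i}(S)\le s^{n_i}$, where $n_i$ is the number of boundary edges of the component. Finally, $\sum_in_i=2(r-1)+1\le2r$. ∎

#### A.2.7 Proof of Theorem 5.2

As before, assume $d=2^\ell$. Put $\lambda=\log(2sD)\ge1$, and note that $sD\log^2(2sD)\le2^{3\lambda}$.

**Part (i).** Let $x=\ell/q$. Theorem 5.1 gives
$$2^{3\lambda}\ge\Big(\frac{c_p\ell}{2\lambda+q}\Big)^{q-1}.$$
Choose $x_0=x_0(p)\ge1$ such that $c_px/(3\log(2x))\ge\sqrt{2x}$ for all $x\ge x_0$.

Suppose first that $x\ge x_0$, so that $\Phi=q\log(2x)$. If $\lambda\ge\Phi$, there is nothing to prove. Otherwise $2\lambda+q\le3q\log(2x)$, and the display gives $3\lambda\ge\frac{q-1}2\log(2x)$. In both cases $\lambda\ge\Phi/12$.

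Suppose next that $x<x_0$, and put $q'=\lfloor\ell/x_0\rfloor<q$. If $q'\ge2$, restrict the inputs by fixing the index in all but $q'$ of the modes. This does not increase the width, so the previous case gives $\lambda\ge q'/12\ge\ell/(24x_0)$. If $q'<2$, then $\lambda\ge1\ge\ell/(2x_0)$. This proves (i).

**Parts (ii) and (iii).** For $q\le\ell$ we have $\Phi\le2\ell$, so (ii) follows from (i). Assume from now on that $q\ge\ell$.

*Fixed tree.* Put $U=\sqrt{q\ell}$ and $b=\lceil U/\ell\rceil$, and take the partition of Lemma A.3. Choose the $t_{B_i}$ independent and uniform on $\{0,\dots,\ell|B_i|\}$, and distribute each among the modes of $B_i$ by any fixed rule. Every value of $t_{B_i}$ has probability at most $1/(b\ell)\le1/U$.

*Random tree.* Here the law of $t$ must not depend on the tree. Put $U=(q\ell^2)^{1/3}$, $b=\lceil(U/\ell)^2\rceil$ and $\ell'=\lceil\ell/2\rceil$. Let $t_m=\ell'\zeta_m+\theta_m$, where all the variables are independent, $\zeta_m$ is a fair bit, and $\theta_m$ is uniform on $\{0,\dots,\ell'-1\}$. Then $0\le t_m\le\ell$.

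Take the realization given by Proposition 5.1, and apply Lemma A.3 to its tree. The block sums are independent. Condition on all but one of the $\theta_m$ in a block $B$. The value of $t_B$ then determines both the remaining $\theta_m$ and $\sum_{m\in B}\zeta_m$. A sum of $|B|$ fair bits takes each value with probability at most $|B|^{-1/2}$. Hence every value of $t_B$ has probability at most $1/(\ell'\sqrt b)\le2/U$.

*Common conclusion.* In both cases $q/U\le b\le2q/U$, and therefore
$$U/6\le r\le U,\qquad q\ell\le U^3 .$$
For $U\ge12$ we have $r\ge2$, and (3) with $k=s$, $K=s^2$ and $\beta=2/U$ gives
$$2^{3\lambda}\ge\frac{c_p}{2U^2}\left(\frac{c_pU}{2(3\lambda+\log U)}\right)^{r-1}.$$
Let $\delta=\min\{c_p/16,\,1/20\}$, and suppose that $\lambda\le\delta U$. If $U$ is large enough that $\log U\le\delta U$, the base of the power is at least 2. We then obtain
$$2^{3U/20}\ge\frac{c_p}{4U^2}\,2^{U/6},$$
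which is false for large $U$. Thus $\lambda>\delta U$ for all $U\ge U_0(p)$. For $U<U_0(p)$ we have $\lambda\ge1\ge U/U_0(p)$. This proves (ii) and (iii). ∎
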